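# The Critical Power Rating of a Community Energy Storage System

Claude

*Autonomous unpublished manuscript*

**Abstract**—A community energy storage (CES) system serves requests that must be accepted whole or denied, and simultaneous charging and discharging cancel. Price-based scheduling assumes that each request is small relative to the system. We determine how small it must be, up to constant factors, for the offline problem with lossless storage and equal charging and discharging limits. Let each request span at most $D$ time slots, and measure the power limit in units of the largest user rate. We show that there is a critical power rating. It is of order $\sqrt D$ for arbitrary profiles, and of order $\log(2\ell)$ when users charge once and discharge once, at constant rates, for at most $\ell$ slots each. Well above this rating, and with sufficient energy capacity, prices support an efficiently computable allocation whose welfare is close to the dual bound. A constant factor below it, the worst-case ratio of the dual bound to the optimal welfare is unbounded, even with $D$ fixed and all valuations equal. At ratings of the same order, the optimal welfare is also hard to approximate within polynomial factors, under standard complexity assumptions.

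## I. Introduction

One reason to share a battery is that opposite requests offset each other. When one user charges while another discharges, only the difference counts against the power limit. Tucker and Alizadeh [1] built a CES scheduling model around this effect. They write the manager's problem as an integer program, interpret the dual of its relaxation as prices, and compare the welfare of their mechanism with the dual objective. Their analysis assumes that each request uses a small, unspecified share of the system. One of their case studies adds a hospital to a community of much smaller users, and they caution that the battery must then be large enough.

We ask how large it must be. Without cancellation, the answer is a matter of degree. The problem is then a packing problem, and indivisibility costs a factor of at most $O(D)$ as long as each request fits by itself. With cancellation, removing a request can cause an overload, so the usual repair arguments fail. We show that a threshold appears in their place.

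### A. Main Contributions

Throughout, $P$ is the power limit in units of the largest user rate, $E$ is the energy capacity, and $D$ bounds the span of a request. All results are worst-case statements about the offline problem.

- *Critical Rating:* The ratio of the dual bound to the optimal welfare changes from unbounded to bounded at $P=\Theta(\sqrt D)$. For one constant-rate charge and one constant-rate discharge of at most $\ell$ slots each, it changes at $P=\Theta(\log 2\ell)$, however long the energy is held (Corollary 1).
- *Prices Above the Critical Rating:* If both $P$ and $E$ are large enough, prices support a feasible allocation with nearly the full dual welfare. The loss does not depend on the horizon or the valuations (Theorem 1).
- *Collapse Below the Critical Rating:* The ratio can be as large as $E/D^3$, and linear growth in $E$ is the worst possible. In the constant-rate case, this happens even when all users have the same rate and valuation (Theorem 2).
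- *Computational Hardness:* At a small constant multiple of the critical rating, approximation within a polynomial factor is NP-hard for constant-rate requests. For arbitrary profiles it is impossible in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

Section II gives the model, Section III states the results, and Section IV works through a small example. The proofs are in the Appendix.

### B. Related Works

Shared storage has been allocated through combinatorial auctions [2] and sales of virtual capacity [3]. Online problems with signed resource use are studied in [4] and [5]. In particular, [4] finds an inventory threshold for deterministic online trading with free disposal. Our threshold also binds a manager who knows all requests and has unlimited computing time.

In power systems, indivisibility is often handled by Shapley–Folkman arguments [6], [7]. Their general guarantees use margins proportional to the number of coupling constraints, which here grows with the horizon. Discrepancy theory gives smaller margins. Theorem 1 combines known tools from that theory: Spencer's theorem [8], [9], the methods of Beck and Fiala [10] and Bohus [11], and binary rounding [12], as extended to menus in [13], [14].

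The works closest to our negative results are the Hadamard lower bound of Olson and Spencer [15], the three permutations of Newman, Neiman and Nikolov [16], and the hardness of discrepancy due to Charikar, Newman and Nikolov [17]. We use the first two constructions. Franks [18] extended the second to other odd bases, and the cyclic differences in our Lemma 4 appear in his analysis for base three. These results concern the additive error in approximating a prescribed fractional solution. They do not by themselves limit a CES manager, who may deny any request and aim at any other solution. Indeed, for packing programs this freedom keeps the gap bounded [19]. Our main step is to show that cancellation turns these additive errors into an unbounded multiplicative loss, which makes the margins of Theorem 1 necessary for the power limit.

## II. System Model

### A. Charging and Discharging Schedules

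We use the model of [1] with a common limit $P$ for charging and discharging. There are slots $t=1,\dots,T$, and request $n$ has an explicit finite menu $\mathcal S_n$. A schedule $s\in\mathcal S_n$ has a value $v_{ns}\ge0$ and a power profile $c_{ns}(t)\in[-1,1]$, positive when charging. Its stored energy $q_{ns}(t)=\sum_{\tau\le t}c_{ns}(\tau)$ is nonnegative and ends at zero. It reserves the capacity
$$e_{ns}(t)=\max\{q_{ns}(t-1),\,q_{ns}(t)\}.$$
All schedules of one request lie within $D$ consecutive slots. We write $h=\max e_{ns}(t)\le D$. We always assume $P\ge1$ and $E\ge h$, so every schedule fits by itself.

A *block schedule of length at most $\ell$*, where $\ell\le D$, charges at a constant rate on one interval and discharges at a constant rate on a later interval. Each interval has at most $\ell$ slots. It is a *unit* block schedule if both rates are 1. The case studies in [1] have $\ell=1$.

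### B. Offline Problem Formulation

Let $y_c(t)=\sum_{n,s}c_{ns}(t)x_{ns}$ and $y_e(t)=\sum_{n,s}e_{ns}(t)x_{ns}$. The optimal welfare is
$$
\begin{aligned}
\mathrm{OPT}=\max\ &\sum_{n,s}v_{ns}x_{ns}\\
\text{subject to }\ &x_{ns}\in\{0,1\},\quad \sum_s x_{ns}\le1,\quad |y_c(t)|\le P,\quad y_e(t)\le E .
\end{aligned}\tag{1}
$$
Let $\mathrm{LP}$ be the optimum when $x_{ns}\ge0$ replaces integrality. By duality,
$$
\begin{aligned}
\mathrm{LP}=\min_{u,p\ge0}\ &\sum_nu_n+\sum_t\big[Ep_e(t)+Pp_c(t)+Pp_d(t)\big]\\
\text{subject to }\ &u_n\ge v_{ns}-\tilde p_{ns},
\end{aligned}\tag{2}
$$
where $\tilde p_{ns}=\sum_t[e_{ns}(t)p_e(t)+c_{ns}(t)(p_c(t)-p_d(t))]$ is the payment for schedule $s$. The user's utility is $v_{ns}-\tilde p_{ns}$. An *option* is a schedule or denial, and denial has zero profile and zero value.

**Definition 1.** The *critical rating* of a class of requests is the infimum of all $P_0\ge1$ such that $\mathrm{LP}/\mathrm{OPT}$ is bounded over the instances of that class with $P\ge P_0$. The horizon, the capacity $E\ge h$ and the valuations are unrestricted.

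### C. Insight on Cancellation

The CES starts empty and its net power is limited, so a chain of mutually cancelling requests can build up its volume only gradually. Suppose that, for a range of volumes, no choice of whole requests cancels to within $P$. If the range is wider than one step of the buildup, the chain can never cross it. A fractional allocation crosses it freely. A rounding obstruction at one volume therefore excludes every larger volume.

## III. Scheduling Above and Below the Critical Rating

### A. Scheduling via Dual Prices

Let $C$ be a sufficiently large absolute constant, and take logarithms in base 2. Define the margins
$$
(\Gamma_c,\Gamma_e)=
\begin{cases}
(C\sqrt D,\ C\sqrt D)&\text{for arbitrary schedules},\\
(C\log 2\ell,\ C\log 2D)&\text{for block schedules of length at most }\ell .
\end{cases}
$$

**Algorithm 1: BalancedEnergyScheduling**

1. Set $\varepsilon=\max\{\Gamma_c/P,\ \Gamma_eh/E\}$.
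2. Solve the relaxation of (1) and its dual with limits $(1-\varepsilon)P$ and $(1-\varepsilon)E$.
3. Using Lemma 2, give each request one of the options to which the fractional solution assigns positive weight.
4. Return this allocation and the dual prices.

**Theorem 1.** *If $\varepsilon<1/2$, Algorithm 1 runs in expected polynomial time and returns a feasible allocation with welfare at least $(1-2\varepsilon)\mathrm{LP}$. At the returned prices, every request receives an option of maximum utility.*

*Proof.* See Appendix A. Rounding changes each load by at most an $\varepsilon$ share of its limit, and complementary slackness converts this into the welfare bound. $\square$

### B. Welfare Below the Critical Rating

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. In each case below, and for every $E\ge D$, there is an instance with spans at most $D$, one schedule per request and all values equal to 1, such that*
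$$\mathrm{LP}\ge \frac{E}{D^3}\,\mathrm{OPT}.$$

*(a) $1\le P\le\sqrt D/10$, with arbitrary schedules.*

*(b) $1\le P\le c_0\log\ell$, with unit block schedules of length at most $\ell\le D$.*

*Proof.* Appendices B and C construct the chains described in Section II-C. $\square$

Lemma 3 shows that $\mathrm{LP}\le8(2D+1)\max\{1,E/P\}\,\mathrm{OPT}$ on every instance. For fixed $D$ and $P$, the growth in Theorem 2 is thus the largest possible.

**Corollary 1.** *The critical rating is $\Theta(\sqrt D)$ for arbitrary schedules. It is $\Theta(\log2\ell)$ for block schedules of length at most $\ell$, uniformly in $D\ge\ell$.*

*Proof.* The lower bounds follow from Theorem 2, or from $P_0\ge1$ when its range of $P$ is empty. Now let $P\ge4\Gamma_c$. If $E\ge4\Gamma_eh$, Theorem 1 bounds the ratio by 2. Otherwise $E/P\le4\Gamma_eD$, and Lemma 3 bounds it by $O(D^{5/2})$. $\square$

This has two consequences. First, in the ranges of Theorem 2, no feasible mechanism, online or offline, can guarantee a fraction of the dual bound that depends only on $D$ and the spread of the valuations. Second, returns to the power rating can be unbounded. Take $P$ at the top of either range and let $E$ be large. By Theorem 1, multiplying $P$ by an absolute constant multiplies the optimal welfare of these instances by at least $E/(2D^3)$.

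### C. Hardness of Scheduling

**Theorem 3.** *There is an absolute constant $c_1>0$ such that the following hold, even with one schedule per request and an energy limit that never binds.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for no fixed $\gamma$ can $\mathrm{OPT}$ be approximated in polynomial time within a factor $D^\gamma$ on instances with $P\ge c_1\sqrt D$.*

*(b) It is NP-hard to approximate $\mathrm{OPT}$ within a factor $D^{c_1}$ on instances with unit block schedules and $P\ge c_1\log D$.*

*Proof.* See Appendix D. The power limit is used to force a large family of small requests to be accepted almost entirely or almost not at all. Each such family then acts as a Boolean variable. $\square$

## IV. Intuitive Example

Divide time into $G+1$ zones of 15 slots. For each $g\le G$ there are 15 request types, one for each cyclic shift of
$$0\,0\,0\,1\,0\,0\,1\,1\,0\,1\,0\,1\,1\,1\,1 .$$
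A request charges at rate 1 in the eight marked slots of zone $g$. It then discharges at rate $8/15$ throughout zone $g+1$. Each type has $G$ copies of value 1, and the energy limit does not bind. Let $S_g$ be the number of accepted requests that charge in zone $g$, with $S_0=0$.

Any two distinct shifts share four marked slots, so the computation in Appendix B applies. For $P=1$ it gives $|S_g-S_{g-1}|\le1$ and
$$4S_g(15-S_g)+64(S_g-S_{g-1})^2\le225 .$$
A step from 3 to 4 makes the left side 240. Hence $S_g\le3$ for all $g$.

For $P=3$, accept $S_g=\min\{g,G+1-g\}$ requests, taking the types in cyclic order. The number of ones among the first $t$ symbols, minus $8t/15$, lies in $[-11/5,0]$. The charging power is therefore within $11/5$ of $8S_g/15$, and the net power is at most $11/5+8/15<3$ in absolute value. Tripling the power rating thus raises the optimal welfare from at most $3G$ to at least $G^2/4$.

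## V. Conclusion

Cancellation gives the offline CES problem a critical power rating, which we determined up to constant factors for arbitrary and for block schedules. The constants in our block constructions are far too large to guide the sizing of a real system. Improving them remains open, as does finding the critical rating for schedules with several rate changes. Theorem 1 uses the full list of requests and makes no claim about online performance.

## Appendix

We write $\|\alpha\|$ for the distance from a real number $\alpha$ to the nearest integer, $\mathbf 1$ for the all-ones vector, and $J$ for the all-ones matrix. A *wire* from slot $t$ to slot $t'>t$ is a request that charges one unit at $t$ and discharges it at $t'$.

### A. Upper Bounds

We use Spencer's theorem in the following form [8], [9]. Any finite family of vectors in $[-1,1]^d$ has a signed sum of maximum norm $O(\sqrt d)$, and the signs can be found in expected polynomial time.

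**Lemma 1.** *Consider a finite family of vectors, each the difference of the profiles $(c,e/h)$ of two options of one request. In expected polynomial time one can find a signed sum whose power coordinates are at most $\Gamma_c-1$ and whose energy coordinates are at most $\Gamma_e-1$ in absolute value.*

*Proof.* For arbitrary schedules, cut time into intervals of $D$ slots and group the vectors by the interval in which their request starts. The vectors of a group are supported on $4D$ common coordinates and have entries in $[-2,2]$. Apply Spencer's theorem to each group. Each slot meets at most two groups, so the total is $O(\sqrt D)$.

For block schedules, cut the power coordinates into *segments* of $\ell$ consecutive slots and the energy coordinates into segments of $D$ slots. Each vector is nonzero on at most 10 segments: two for each of four blocks, and two for energy. On a segment, call the first entry and the successive differences its *increments*. Their absolute values sum to at most 8 for each vector.

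Start with all fractional signs equal to 0, and call a vector *live* until its sign reaches $\pm1$. For a segment $I$ of length $L$, let $f_I$ count the live vectors that are nonzero on $I$. We *protect* coordinates of $I$ as follows.

- While $f_I>10L$, all coordinates are protected.
- Afterwards, we proceed in epochs. At the start of an epoch let $f=f_I$. Scan $I$ from the left, adding up the absolute increments of all live vectors. Whenever the total is at least 160, protect the current coordinate and reset the total. At most $f/20$ coordinates are protected in this epoch, which ends when $f_I\le f/2$.
- Once $f_I=0$, nothing is protected.

Whenever $f_I>0$, fewer than $f_I/10$ coordinates of $I$ are protected. So there are fewer protected coordinates than live vectors. We can therefore move the live signs, without changing the sum at any protected coordinate, until another sign reaches $\pm1$. Repeat until none is live.

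Within an epoch each sign moves by at most 2. Compare an unprotected coordinate with the last protected one before it, or with zero if there is none. This shows that its sum changes by at most 320 during the epoch. There are at most $\log(20L)$ epochs, so the final sums on $I$ are at most $320\log(20L)$ in absolute value. $\square$

**Lemma 2.** *Given a probability distribution on the options of each request, one can choose in expected polynomial time an option from each support so that every $y_c(t)$ is within $\Gamma_c$, and every $y_e(t)$ within $\Gamma_eh$, of its fractional value.*

*Proof.* Round all weights down to multiples of $2^{-r}$, and give each request's remainder to one option in its support. For $r$ logarithmic in the total number of options, the coordinates of $(y_c,y_e/h)$ change by at most 1.

Now take $i=r,\dots,1$ in turn. Each request has an even number of options whose weights are odd multiples of $2^{-i}$. Pair them, apply Lemma 1 to the differences, and move weight $2^{-i}$ within each pair according to its sign. All weights become nonnegative multiples of $2^{1-i}$, and zero weights stay zero. The bounds follow from $\sum_i2^{-i}<1$. $\square$

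*Proof of Theorem 1.* Lemma 2 changes power by at most $\varepsilon P$ and energy by at most $\varepsilon E$, so the rounded loads $\hat y$ are feasible. Let $(u,p)$ be the dual solution from step 2. By complementary slackness, every option of positive weight, including denial, has the maximum utility $u_n$. A constraint with a positive price was tight before rounding, so afterwards its load is at least $1-2\varepsilon$ times its original limit. The welfare is therefore
$$
\sum_nu_n+\sum_t\big[p_e\hat y_e+p_c\hat y_c-p_d\hat y_c\big]\ \ge\ (1-2\varepsilon)\Big(\sum_nu_n+\sum_t\big[Ep_e+Pp_c+Pp_d\big]\Big).
$$
The constraints of (2) do not involve the limits, so $(u,p)$ is feasible for (2). Hence the right side is at least $(1-2\varepsilon)\mathrm{LP}$. $\square$

**Lemma 3.** *With $\kappa=\max\{1,E/P\}$, every instance satisfies $\mathrm{LP}\le8(2D+1)\kappa\,\mathrm{OPT}$.*

*Proof.* Let $x$ attain $\mathrm{LP}$. Since $|c_{ns}(t)|\le e_{ns}(t)$, the vector $x/\kappa$ is feasible for the packing program in which $|c_{ns}|$ replaces $c_{ns}$. Each variable appears in at most $k=2D+1$ rows and fits by itself.

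Following [19], sample each schedule independently with probability $x_{ns}/(4k\kappa)$. Keep it if, in each of its rows, the other sampled schedules use at most half the capacity. By Markov's inequality, a sampled schedule is kept with probability at least $1/2$. If a row contains two or more kept schedules, any one of them uses at most half of it, and so do the rest together. The kept set is thus feasible, and its expected value is at least $\mathrm{LP}/(8k\kappa)$. $\square$

### B. Proof of Theorem 2(a)

Choose $m=2^k-1$ with $22P^2\le m\le45P^2$, so that $2m\le D$. Let $A$ be the 0–1 matrix of inner products modulo 2 of the nonzero vectors of $\mathbb F_2^k$. Put $\beta=(m+1)/(2m)$. All row and column sums of $A$ equal $\beta m$, and $A^{\mathsf T}A=\frac{m+1}4(I+J)$.

Let $G=\lfloor E/(2m)\rfloor$, and take $G+1$ consecutive zones of $m$ slots. For $g\le G$, type $(g,j)$ charges according to column $j$ of $A$ in zone $g$, and discharges at rate $\beta$ throughout zone $g+1$. Each type has $G$ copies.

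Let the vector $x_g$ count the accepted requests of the types $(g,\cdot)$. Let $S_g$ be its sum, with $S_0=0$, and put $z=x_g-(S_g/m)\mathbf 1$. The net power in zone $g$ is $Az+\beta(S_g-S_{g-1})\mathbf 1$, and these two terms are orthogonal. Its mean square is at most $P^2$, so
$$\frac{m+1}{4m}\,z^{\mathsf T}z+\beta^2(S_g-S_{g-1})^2\le P^2.\tag{3}$$
In particular, $|S_g-S_{g-1}|\le2P$.

For integral $x_g$ we have $z^{\mathsf T}z\ge S_g(1-S_g/m)$. If $m/4\le S_g\le3m/4$, the left side of (3) then exceeds $3m/64>P^2$. This forbidden interval is longer than $2P$, so $S_g<m/4$ for all $g$. Hence $\mathrm{OPT}\le Gm/4$.

Fractionally, take $z=0$ and $S_g=\min\{g,G+1-g\}$. The net power is at most $\beta\le1$ in absolute value, and the reserved energy is at most $2mG\le E$. So $\mathrm{LP}\ge G^2/4$, and the ratio is at least $G/m\ge E/(4m^2)\ge E/D^2$. $\square$

### C. Proof of Theorem 2(b)

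*The gadget.* For $b\in\{3,5\}$, define three permutations of $\{0,\dots,b-1\}$ by their lists of values:

| $b$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ |
|---|---|---|---|
| 3 | 0, 1, 2 | 2, 0, 1 | 1, 2, 0 |
| 5 | 0, 1, 2, 3, 4 | 3, 4, 0, 1, 2 | 3, 1, 4, 2, 0 |

Two properties can be read from the table. First, $\sum_a\sigma_a(u)=3(b-1)/2$ for every $u$. Second, $\sum_a\operatorname{sgn}(\sigma_a(u')-\sigma_a(u))$ equals $+1$ if $u'-u\in\{1,\dots,(b-1)/2\}$ modulo $b$, and equals $-1$ for all other $u'\ne u$.

Fix bases $b_1,\dots,b_k\in\{3,5\}$, and let $m_0=1$, $m_i=b_1\cdots b_i$ and $m=m_k$. For digit strings $j=(j_1,\dots,j_k)$ with $j_i\in\mathbb Z_{b_i}$, set
$$\pi_a(j)=\sum_i\sigma_a(j_i)\,m_{i-1},\qquad K_{jj'}=\sum_{a=1}^3\operatorname{sgn}\big(\pi_a(j')-\pi_a(j)\big).$$
Each $\pi_a$ is a bijection onto $\{0,\dots,m-1\}$, and $\sum_a\pi_a(j)=3(m-1)/2$. For $j\ne j'$, the entry $K_{jj'}=\pm1$ is determined by the highest digit at which they differ. It follows that $K\mathbf 1=0$ and $\mathbf 1^{\mathsf T}K=0$.

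The gadget occupies a window of slots $1,\dots,13m$. Its request of type $j$ charges and discharges at rate 1 on the intervals
$$[\,2m-2\pi_1(j),\ 5m+2\pi_2(j)+1\,]\quad\text{and}\quad[\,7m+2\pi_3(j)+2,\ 13m\,],$$
respectively. These have equal length because $\sum_a\pi_a(j)=3(m-1)/2$. Every type charges on the $3m$ *common charging slots* $2m+1,\dots,5m$ and discharges on the $4m$ *common discharging slots* $9m+1,\dots,13m$.

The other $6m$ slots are partitioned into sets $Q_j$ of three pairs each:

- the first charging slot of type $j$ and the slot before it;
- its last charging slot and the slot after it;
- its first discharging slot and the slot before it.

Write $\theta_a=\operatorname{sgn}(\pi_a(j')-\pi_a(j))$. Type $j'$ contributes $1+\theta_1$, $1+\theta_2$ and $-1+\theta_3$ to these pairs. So if $x_{j'}$ requests of each type $j'$ are accepted, and $S=\sum_{j'}x_{j'}$, their total power on $Q_j$ is
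$$S+(Kx)_j.\tag{4}$$

**Lemma 4.** *For every integer vector $x$ with sum $S$,*
$$\sum_{i=0}^{k-1}\|m_iS/m\|\le16\max_j(Kx)_j .$$

*Proof.* We choose the digits of $j$ from the highest to the lowest. Given $j_k,\dots,j_{i+1}$, let $s_u$ be the sum of $x$ over the strings that have these digits and have $i$th digit $u$. With $a=(b_i-1)/2$, put
$$w_u=\sum_{r=1}^a(s_{u+r}-s_{u-r}).$$
These numbers sum to zero. Let $j_i$ maximize $w_u$, and call the maximum $W_i\ge0$. The resulting string satisfies $(Kx)_j=\sum_iW_i$.

Expanding the definition gives $s_{u+a}-s_u=w_u+w_{u+a}\le2W_i$. Since $a$ generates $\mathbb Z_{b_i}$, any two of the $s_u$ differ by at most $8W_i$. Put $R_i=\sum_us_u$ and $R_0=x_j$, so that $R_k=S$ and $R_{i-1}=s_{j_i}$. Then $|R_i-b_iR_{i-1}|\le32W_i$. Telescoping,
$$\frac{m_iS}{m}=R_i+\sum_{l>i}\frac{m_i}{m_l}\,(R_l-b_lR_{l-1}).$$
As $R_i$ is an integer, $\|m_iS/m\|\le32\sum_{l>i}3^{i-l}W_l$. Summing over $i$ proves the lemma. $\square$

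*The instance.* Take $k=\lceil846P\rceil$ bases, all equal to 3. For small $c_0$, the assumption $1\le P\le c_0\log\ell$ makes $\ell/m$ larger than any given absolute constant. Let $G=\lfloor E/(7m)\rfloor$, and take consecutive windows numbered $-1,\dots,G+2$. Windows $1,\dots,G$ each contain $G$ copies of every type, and the others contain none. Let $x_g$ and $S_g$ describe the accepted gadget requests in window $g$.

For $0\le g\le G+1$ and each $j$, form a *group* of 13 slots:

- four common discharging slots of window $g-1$;
- the set $Q_j$ of window $g$;
- three common charging slots of window $g+1$.

Choose the groups to be disjoint. They then cover windows $1,\dots,G$. Add $G$ wires between each two consecutive slots of each group. All requests are unit block requests of span at most $26m\le\ell$.

*Integral allocations.* Wires contribute nothing to the total power on a group. By (4),
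$$\big|-4S_{g-1}+S_g+3S_{g+1}+(Kx_g)_j\big|\le13P .$$
Put $\Delta_g=S_g-S_{g-1}$. Averaging over $j$ gives $|4\Delta_g+3\Delta_{g+1}|\le13P$, and hence $(Kx_g)_j\le26P$. Backward induction from $\Delta_{G+2}=0$ gives $|\Delta_g|\le13P$.

Suppose that some $S_g\ge m/2$, and take the first such $g$. Then $S_g=m/2+\eta$ with $0\le\eta\le13P$, so $\|3^iS_g/m\|\ge\frac12-3^i\eta/m$. Lemma 4 yields $(k-13P)/2\le416P$, which contradicts the choice of $k$. Hence $S_g<m/2$ for all $g$.

Within a group, let $L_r$ be the power of the gadget requests summed over the first $r$ slots. Let $f_r$ be the number of accepted wires leaving slot $r$. The net power summed over those slots is $L_r+f_r$, so $f_r\le12(P+m/2)=O(m)$. There are $(G+2)m$ groups, and therefore $\mathrm{OPT}=O(Gm^2)$.

*A fractional allocation.* Take $S_g=\min\{g,G+1-g\}/7$ and $x_g=(S_g/m)\mathbf 1$ for $1\le g\le G$. In each group, $L_r\le4/7$ for $r\le10$. After that $L_r$ is nondecreasing, and it ends at $L_{13}=4\Delta_g+3\Delta_{g+1}\in[-1,1]$.

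Set $f_r=\max\{0,-L_r\}$ for $r\le12$. This is at most $4S_{g-1}+2S_g\le G$. The partial sums of net power become $\max\{0,L_r\}\in[0,1]$ for $r\le12$, and the full sum is $L_{13}\ge L_{12}$. So every slot has net power in $[-1,1]$.

At any slot, the gadget requests reserve at most $mG$ units of energy. At most $3m$ groups span the slot, and the wires of each reserve at most $2G$. The total is at most $7mG\le E$. Thus $\mathrm{LP}\ge G^2/28$, and $\mathrm{LP}/\mathrm{OPT}=\Omega(E/m^3)$. This is at least $E/D^3$ when $c_0$ is small enough. $\square$

### D. Proof of Theorem 3

The next lemma keeps selected power constraints and removes the rest. For a set $X$ of requests, let $y_X(Q)$ be their power summed over the slots in $Q$. Throughout, $E$ is chosen too large to bind.

**Lemma 5.** *Let $\mathcal R$ be a list of single-schedule requests within $Z$ consecutive slots. Let $Q_1,\dots,Q_p$ be disjoint nonempty groups of these slots, each of size at most 7. One can add, in polynomial time, unit block requests of value zero and span at most $7Z$ so that the following hold for every $P\ge1$.*

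*(i) If a feasible allocation accepts exactly the subset $X$ of $\mathcal R$, then $|y_X(Q_i)|\le11P$ for all $i$.*

*(ii) If $X\subseteq\mathcal R$ has integer power on every grouped slot and $y_X(Q_i)=0$ for all $i$, then $X$ extends to a feasible allocation.*

*Proof.* Put $Q_0=\emptyset$, $M=7|\mathcal R|$ and $W=M(Z+2p+2)$. Arrange time in this order: $W$ slots, zones I and II, the original slots, zones III and IV, and $W$ more slots. Each zone has $p+1$ slots. Add $M$ *carriers* that charge throughout I and discharge throughout II, and $M$ that charge throughout III and discharge throughout IV.

Enlarge each $Q_i$, for $0\le i\le p$, by its own slot of II and its own slot of III. Let $F$ be the set of all remaining slots. Add $2W$ wires between consecutive slots of each enlarged group, and between consecutive slots of $F$. All spans are at most $Z+2p+4\le7Z$.

For (i), suppose that $a$ and $a'$ carriers of the two kinds are accepted. Summing over the enlarged groups gives $|y_X(Q_i)-a+a'|\le9P$. The case $i=0$ gives $|a-a'|\le2P$, and (i) follows.

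For (ii), accept $X$ and all carriers. On each enlarged group, the partial sums of their power are integers in $[-2M,0]$, and the full sum is zero. After each slot, accept as many wires as the negative of its partial sum. The net power on the group is then zero.

On $F$, let $L(t)\in[-W,W]$ be the partial sums of the power of $X$ and the carriers. The full sum is again zero, because every request discharges what it charges. Accept $1,2,\dots,W$ wires leaving the first $W$ slots, then $W-\lfloor L(t)\rfloor$ leaving each middle slot $t$, and finally $W-1,\dots,0$ leaving the last $W$ slots. The net power is $\pm1$ on the outer slots and a difference of two fractional parts on the middle slots. $\square$

Both reductions start from positive 1-in-3 satisfiability, which is NP-complete [20]. Each clause lists three variables, exactly one of which must be true. By padding, assume that there are $q$ variables and $q$ clauses, with $q$ large. We add a variable numbered 0.

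*Proof of Theorem 3(a).* Take $\gamma$ to be a positive integer. Let $H$ be a Hadamard matrix whose order $m\in[q^2,2q^2)$ is a power of two. Set $U=m^{\gamma+1}$, $V=mU$ and $P=\lfloor\sqrt m/100\rfloor$. Let $B$ be an $m\times(q+1)$ matrix with independent uniform entries from $\{1,\dots,U\}$.

We define patterns in $[-1,1]^{m+q}$, whose last $q$ coordinates correspond to the clauses.

- For each column of $H$, take $(q+1)U$ copies of that column, padded with zeros.
- For each variable $v\in\{0,\dots,q\}$, take $V$ copies of a pattern that starts with $-HB_{\cdot v}/V$. For $v\ge1$, its clause coordinates indicate the clauses containing $v$. For $v=0$, they all equal $-1$.

A pattern becomes a request that charges at rate 1 for $m+q$ slots, follows the pattern, and then discharges the remainder evenly over $2(m+q)$ slots. All these requests start together. Copies of variable 0 have value 1, and all others have value 0. Apply Lemma 5 with each pattern slot as a group. Then $D=O(m)$ and $P=\Omega(\sqrt D)$, with absolute constants.

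Suppose that $x_i$ copies of column $i$ and $V\lambda_v$ copies of variable $v$ are accepted. Their power on the first $m$ pattern slots is $H(x-B\lambda)$. On the slot of a clause $\{v_1,v_2,v_3\}$ it is $V(\lambda_{v_1}+\lambda_{v_2}+\lambda_{v_3}-\lambda_0)$. A satisfying assignment, with $\lambda_0=1$ and $x=B\lambda$, makes all of these zero. In that case $\mathrm{OPT}=V$.

In any feasible allocation, Lemma 5(i) and $H^{\mathsf T}H=mI$ give
$$\sum_i\|(B\lambda)_i\|^2\le121P^2<m/80.\tag{5}$$
Fix a vector $\lambda$ with $\|\lambda_v\|\ge1/U$ for some $v$. Summing a geometric series gives
$$\mathbb E\cos\big(2\pi(B\lambda)_i\big)\le\frac1{2U\|\lambda_v\|}\le\frac12 .$$
By Hoeffding's inequality, the average of these $m$ cosines is below $3/4$, except with probability $e^{-m/32}$. Since $1-\cos2\pi\alpha\le2\pi^2\|\alpha\|^2$, the left side of (5) then exceeds $m/(8\pi^2)>m/80$.

There are at most $(V+1)^{q+1}=e^{O(q\log q)}$ possible vectors $\lambda$. So, with probability $1-o(1)$, every feasible allocation has each $\lambda_v$ within $1/U$ of some $z_v\in\{0,1\}$. If $z_0=1$, every clause has
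$$|z_{v_1}+z_{v_2}+z_{v_3}-1|\le4/U+11P/V<1,$$
and $z$ is a satisfying assignment. An unsatisfiable formula therefore gives $\mathrm{OPT}\le V/U$ with probability $1-o(1)$. Finally, $U>D^\gamma$ for large $q$. $\square$

*Proof of Theorem 3(b).* Let $k=\lceil\log q\rceil$, $m=15^k$ and $P=\lfloor k/6000\rfloor$. For each variable $v\in\{0,\dots,q\}$, create the following in separate windows.

- For each word $\omega\in\{3,5\}^k$, a gadget with one request of each type. Its $2k$ bases are $\omega$ followed by $\omega$ with 3 and 5 exchanged, so it has $m$ types.
- A family of $m$ identical unit block *master* requests, which charge for $2^km+q$ slots and discharge for as many.

Masters of variable 0 have value 1, and all other requests have value 0. Let $m\lambda_v$ be the number of accepted masters of $v$. Apply Lemma 5 with the following disjoint groups.

- For each gadget of $v$ and each $j$, take $Q_j$ and one discharging slot of the masters of $v$. By (4), the power on this group is $S+(Kx)_j-m\lambda_v$.
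- For each clause, take one charging slot of the masters of each of its variables, and one discharging slot of the masters of 0. The power is $m(\lambda_{v_1}+\lambda_{v_2}+\lambda_{v_3}-\lambda_0)$.

The instance has size $2^{O(k)}$, which is polynomial in $q$. Given a satisfying assignment, accept all requests of variable 0 and of the true variables. Every group has power zero, so $\mathrm{OPT}=m$.

Now take any feasible allocation. In each gadget of $v$, Lemma 5(i) and averaging over $j$ give $|S-m\lambda_v|\le11P$ and $(Kx)_j\le22P$. By Lemma 4 and $\sum_{i<2k}m_i\le m/2$,
$$\sum_{i<2k}\|m_i\lambda_v\|\le358P<k/16\qquad\text{for every word }\omega.\tag{6}$$

We claim that $\|\lambda_v\|<3^{-k/2}$. Suppose not, and build $\omega$ one letter at a time, writing $\alpha_i=\|m_i\lambda_v\|$. Choose $b_{i+1}=5$ if $7/24<\alpha_i<3/8$, and $b_{i+1}=3$ otherwise. If $\alpha_i<1/8$, then $\alpha_{i+1}=3\alpha_i$. If $\alpha_i\ge1/8$, then $\alpha_{i+1}\ge1/8$. Hence $\alpha_i\ge1/8$ for all $k/2\le i\le k$, which contradicts (6).

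Each $\lambda_v$ is thus within $3^{-k/2}$ of some $z_v\in\{0,1\}$. If $z_0=1$, the clause groups and the bound $4\cdot3^{-k/2}+11P/m<1$ show that $z$ is a satisfying assignment. An unsatisfiable formula therefore gives $\mathrm{OPT}<3^{-k/2}m$. Since $D=2^{O(k)}$, a small enough $c_1$ gives both $P\ge c_1\log D$ and $3^{k/2}\ge D^{c_1}$. $\square$
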